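# Smooth Mamba:

Claude

*Autonomous unpublished manuscript*

# Why Star-Free Recognition Needs Thresholds

## Abstract

Metric Automata Theory explains the success of Mamba on star-free tasks by showing that, in exact arithmetic, Mamba cascades recognise every star-free language as *geometrically-constrained systems*. That construction places a hard threshold between consecutive layers, whereas every operation inside a Mamba network is real-analytic. We ask whether the thresholds can be removed, and we show that they cannot. Among the *stutter-invariant* regular languages, smooth Mamba cascades recognise exactly those definable in *two-variable* first-order logic. In particular, a flip-flop with a write lock is beyond Mamba at every depth and width, even with infinite precision and no decision margin. The cause is a pumping property, by which a smooth cascade overlooks any word in the subgroup generated by the words it must ignore. We also show that ReLU connections restore all star-free languages. Finally, with hard thresholds, a chain of $k$ flip-flops that lock one another requires exactly $k$ layers, regardless of width.

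## 1 Introduction

State Space Models (SSMs) such as Mamba [Gu and Dao, 2023] process sequences through linear recurrences with diagonal gates. Their expressivity is commonly identified with the star-free languages, following Sarrof et al. [2024]. The underlying construction uses gates equal to $0$ and $1$, while the gates of Mamba lie strictly between these values.

Dankowiakowski and Ronca [2025] show that the difference matters: in their finite-precision setting, Mamba cannot implement even a flip-flop. They recover the star-free languages by passing to *geometrically-constrained systems* (GCSs), which compute exactly and classify states by open convex regions. A bit can then be kept in the sign of a number that decays to zero.

Their cascades retain one idealisation. Each layer reads the *signs* of the layers below, although these numbers come arbitrarily close to zero. A Mamba network has no such operation, as its layers are joined by SiLU, softplus, products and normalisation. Approximation theorems do not bridge the gap, since no continuous function approximates the sign uniformly near zero. Hence we ask: *which star-free languages does Mamba recognise as a GCS when its layers are joined smoothly?*

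We answer the question exactly for languages in which repeating an instruction has no effect, as in the flip-flop. First, we prove a pumping theorem for smooth cascades of arbitrary size (Theorem 2). Second, we show that the languages in question are those of two-variable logic (Theorem 3), which excludes a four-state star-free task. Third, we show that replacing smooth connections with ReLU connections gives all star-free languages (Theorem 5). Finally, we prove a tight depth hierarchy for the original cascades with thresholds (Theorem 6). No lower bound assumes anything about precision or margin.

## 2 Preliminaries

**Languages.** For a regular language $L\subseteq\Sigma^*$, we write $[w]$ for the image of $w$ in the syntactic monoid, and $m^\omega$ for the idempotent power of $m$. A letter $\sigma$ is *neutral* if $[\sigma]=1$. The language is *stutter-invariant* if $[\sigma\sigma]=[\sigma]$ for every letter. Recognition concerns non-empty words.

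**Two-variable logic.** A *monomial* is a language $A_0^*c_1A_1^*\cdots c_rA_r^*$ with $A_j\subseteq\Sigma$ and $c_j\in\Sigma$. It is *unambiguous* if each of its words factorises in this way only once. For regular $L$, the following are equivalent [Schützenberger, 1976, Thérien and Wilke, 1998].

1. $L$ is definable in $\mathrm{FO}^2[<]$, first-order logic with two variables.
2. $L$ is a finite disjoint union of unambiguous monomials.
3. The syntactic monoid satisfies $(xyz)^\omega\, y\,(xyz)^\omega=(xyz)^\omega$.

We call these the *two-variable languages*. They form a proper subclass of the star-free languages.

**Geometrically-constrained systems.** We follow Dankowiakowski and Ronca [2025]. A *convex-covering* is a finite union of open convex sets. In a GCS, the states lie in a convex-covering, and the output is determined by the last letter and the path-component of the covering that contains the state. In a *constrained cascade*, each layer has its own convex-covering, and its input space is the product of the external input space with the coverings of the lower layers.

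**The lock tasks.** The automaton $\mathrm{LOCK}_k$ has bits $q_1,\dots,q_k$, initially low, and letters $\mathtt{id}$, $\mathtt{set}_j$ and $\mathtt{reset}_j$ for $1\le j\le k$. The letter $\mathtt{id}$ does nothing. The letters $\mathtt{set}_j$ and $\mathtt{reset}_j$ make $q_j$ high and low respectively, but take effect only when $q_1,\dots,q_{j-1}$ are all low. A word is accepted if it leaves $q_k$ high.

Thus $\mathrm{LOCK}_1$ is the flip-flop, and $\mathrm{LOCK}_2$ is a flip-flop with a write lock. All these languages are star-free and stutter-invariant, and have a neutral letter.

## 3 Smooth Mamba Systems

**Definition 1.** A *Mamba cascade* has states $x\in\mathbb R^d$, and each letter $\sigma$ acts by
$$(x\cdot\sigma)_j=a_{\sigma,j}(x_1,\dots,x_{j-1})\,x_j+b_{\sigma,j}(x_1,\dots,x_{j-1}),\qquad 0<a_{\sigma,j}<1 .$$
It is *smooth* if all $a_{\sigma,j}$ and $b_{\sigma,j}$ are real-analytic on $\mathbb R^{j-1}$. A *smooth Mamba system* adds an initial state $x_0$ and finitely many real-analytic *tests* $\ell:\mathbb R^d\to\mathbb R$. It *recognises* $L$ if membership of $w$ is determined by the last letter of $w$ and the signs, in $\{-,0,+\}$, of the values $\ell(x_0\cdot w)$.

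**Relation to the architecture.** Listing the coordinates of a network layer by layer gives the form above, for any depth and width. Gates that read updated lower coordinates are covered by substitution. Linear maps, products, exponentials, softplus, SiLU, and normalisation with a positive stabilising constant are all real-analytic, and an argmax over logits is determined by signs of differences. Causal convolutions are handled by the next proposition, proved in Appendix A.

**Proposition 1.** *A language recognised as a GCS by a smooth Mamba cascade is recognised by a smooth Mamba system. Moreover, for languages with a neutral letter, nothing is gained by letting gates read a bounded window of letters and of lower coordinates, and tests a bounded window of letters and states, with analytic dependence on the coordinates.*

Our central tool is the following theorem, which does not assume regularity.

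**Theorem 2** (Subgroup pumping). *Let $L$ be recognised by a smooth Mamba system. Let $t_1,\dots,t_r$ be non-empty words, and let the word $w$ lie in the subgroup that they generate in the free group over $\Sigma$. Then for all words $\alpha,\beta$ there are $P,J\in\{t_1,\dots,t_r\}^+$ such that*
$$\alpha\,P\,w\,J\,\beta\in L\iff\alpha\,P\,J\,\beta\in L .$$

Contraction alone does not give this, as Theorem 5 will show, because a decaying number keeps its sign forever. The proof, in Appendix B, magnifies the decaying part of the state and shows that a suitable product of the $t_i$ makes even the magnified state forget. Analytic continuation then extends the forgetting from products of the $t_i$ to products involving their inverses.

## 4 Expressivity Results

### 4.1 Smooth Connections

**Theorem 3.** *Every two-variable language is recognised as a GCS by a smooth Mamba cascade. Conversely, every stutter-invariant regular language recognised by a smooth Mamba system is a two-variable language.*

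The proof is in Appendix C. A basic instance follows directly from pumping.

**Corollary 4** (Mamba cannot lock a flip-flop). *No smooth Mamba system recognises $\mathrm{LOCK}_2$, with or without convolutions.*

*Proof.* Take $t_1=\mathtt{reset}_1$, $t_2=\mathtt{set}_1\mathtt{reset}_1$ and $t_3=\mathtt{set}_1\mathtt{set}_2\mathtt{reset}_1$. Each leaves $q_1$ low and $q_2$ unchanged. Hence $PJ$ is rejected and $P\,\mathtt{set}_2\,J$ is accepted, for all products $P,J$ of these words. But $\mathtt{set}_2=t_1t_2^{-1}t_3t_1^{-1}$, contradicting Theorem 2. Proposition 1 covers convolutions. ∎

### 4.2 Piecewise-Linear Connections

The discontinuous thresholds of the original construction can be weakened to continuous ones.

**Theorem 5** (ReLU suffices). *Every star-free language is recognised as a GCS by a Mamba cascade with constant gates $a_{\sigma,j}=4^{-j}$ and with each $b_{\sigma,j}$ computed by a ReLU network.*

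The proof is in Appendix D. Thus, in exact arithmetic, the choice between SiLU and ReLU changes the class of recognisable regular languages.

### 4.3 Depth of Constrained Cascades

A single exact layer can store its entire input, so one might expect width to substitute for depth. It does not.

**Theorem 6** (Depth hierarchy). *A constrained cascade of diagonal linear recurrences with gates in $(0,1)$ needs at least $k$ layers to recognise $\mathrm{LOCK}_k$, whatever their dimensions. Conversely, $k$ layers of dimension one suffice.*

The proof is in Appendix E.

## 5 Limitations

**Languages that are not stutter-invariant.** Here we have a necessary condition and a sufficient one, and they do not match. For example, $(ab)^*$ is not a two-variable language, yet it is recognised smoothly. Let $a$ and $b$ act by $x\mapsto x/4$ and $x\mapsto(x+3)/4$, starting from $4/5$. The state returns to $4/5$ exactly on $(ab)^*$, and otherwise misses it by at least $4^{-|w|}/5$. A second coordinate holding $4^{-|w|}/10$ separates the two cases.

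**Scope of the model.** The lower bounds concern exact arithmetic, positive gates and unbounded lengths. They do not estimate the length at which a given network first fails. Rounding is not analytic, so they do not apply verbatim to a fixed datatype.

## 6 Related Work

The closest work is that of Dankowiakowski and Ronca [2025]. Corollary 4 is consistent with their Theorem 8, and shows that its non-analytic connections are necessary. Theorem 6 shows that its unbounded depth is necessary too.

Sarrof et al. [2024], Grazzi et al. [2025] and Shakerinava et al. [2026] obtain lower bounds at finite precision, for tasks involving groups. Alsmann et al. [2026] relate SSMs to temporal logics at fixed and logarithmic precision, and Zubić et al. [2026] study multi-layer SSMs under bounds on width and precision. Rochau [2026] treats groups in exact arithmetic, assuming a positive margin. Our lower bounds hold inside the star-free languages, without assumptions of either kind. Theorem 6 is an analogue of the depth hierarchies for temporal logic [Etessami and Wilke, 2000] and for Transformers [Yang et al., 2025].

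Several techniques are borrowed. Interpolating an orbit analytically to control its zeros is the Skolem–Mahler–Lech method, in the real form of Scanlon [2011]. Lemma 9 is an analytic counterpart of the fact that a closed subsemigroup of an algebraic group is a group. Lemma 10 uses arguments in the style of Gottschalk and Hedlund [1955] and Livšic [1972]. The link between unambiguous products and triangular matrices is due to Almeida et al. [2009]. Removing a layer by a random restriction goes back to Furst et al. [1984].

## 7 Future Work

Two problems remain open: characterising all regular languages recognised by smooth Mamba systems, and extending Theorem 6 to real-valued ReLU connections. On the empirical side, $\mathrm{LOCK}_2$ is a small modification of the flip-flop task on which the theory separates activation functions.

## 8 Conclusions

Exact arithmetic lets Mamba keep a bit indefinitely, but smooth connections do not let it use that bit to switch off writes to another one. On stutter-invariant regular languages, this confines smooth Mamba cascades to two-variable logic, while ReLU connections reach every star-free language.

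# Appendices

**Appendix A** proves Proposition 1 and the analytic facts used later. **Appendix B** proves the pumping theorem. **Appendices C, D and E** prove Theorems 3, 5 and 6.

## A Foundations of Smooth Cascades

### A.1 Readouts, Convolutions, and Proof of Proposition 1

For each pair of disjoint convex pieces of the covering, choose an affine function that is positive on one and negative on the other. Two states with the same signs then lie in intersecting pieces, and hence in the same path-component. These functions serve as tests.

Now let the windows have length $c$, let $\iota$ be a neutral letter, and put $C=(d+1)c$. Since the gates are positive, each recurrence can be solved backwards. By induction on $j$, whenever the last $C$ letters are $\iota$, the values of coordinate $j$ over the last $(d-j+1)c$ steps are fixed analytic functions of the current $x_1,\dots,x_j$.

Start the network with $\iota^C$, and feed it $\sigma\iota^C$ in place of each letter $\sigma$. These blocks act as in Definition 1, and the tests become analytic functions of the current state. The language is unchanged. ∎

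### A.2 Orbits and Analytic Continuation

Fix a smooth Mamba cascade.

**Lemma 7.** *Every letter acts as an analytic diffeomorphism of $\mathbb R^d$, so the free group over the alphabet acts on $\mathbb R^d$. The states reachable from any point form a bounded set. Every non-empty word $u$ has a fixed point $p_u$, and $x\cdot u^n\to p_u$ exponentially, uniformly on compact sets.*

*Proof.* The inverse is computed one coordinate at a time. Choosing intervals one coordinate at a time, we obtain arbitrarily large boxes that are invariant under all letters. On such a box the Jacobians are triangular and bounded, with diagonal entries in a compact subset of $(0,1)$. After rescaling the coordinates, every letter is a contraction of the box. ∎

We use the following classical normal form. Its construction preserves real coefficients.

**Fact A.1** (Poincaré–Dulac; see Arnold [1988, §25] and Rosay and Rudin [1988, Appendix]). Suppose a real-analytic map has a fixed point at which all eigenvalues $\lambda_j$ of its derivative lie in $(0,1)$. Near that point it is analytically conjugate to a map $N(z)_j=\lambda_jz_j+R_j(z_1,\dots,z_{j-1})$, where the $R_j$ are polynomials without constant term.

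**Lemma 8** (Expansion). *Let $u$ be a non-empty word. There is a sequence of scales $\gamma_1\gg\gamma_2\gg\cdots$ of the form $\gamma(n)=\mu^nn^k$, only finitely many having $\mu$ above any given positive bound, with the following property. For every analytic $F:\mathbb R^d\to\mathbb R$ there are analytic functions $c_i^F$ such that, for every $x$:*

1. *$c_i^F(x)$ is a finite linear combination of partial derivatives of $F$ at $p_u$, with coefficients independent of $F$;*
2. *if $i$ is least with $c_i^F(x)\ne0$, then $F(x\cdot u^n)/\gamma_i(n)\to c_i^F(x)$;*
3. *if all $c_i^F(x)$ vanish, then $F(x\cdot u^n)=0$ for all $n\in\mathbb Z$.*

*Proof.* Let $\psi$ conjugate $u$ to $N$ near $p_u$. Both maps are diffeomorphisms of $\mathbb R^d$ with a globally attracting fixed point. Hence $\psi(x)=N^{-n}\psi(x\cdot u^n)$ extends $\psi$ to an analytic diffeomorphism of $\mathbb R^d$.

Solving the triangular recurrence gives $N^n(z)=\Pi(n,z)$ for all $n\in\mathbb Z$. Here $\Pi(s,z)$ is a finite sum of terms $\mu^ss^kq(z)$, with $q$ polynomial and $\mu$ a non-empty product of eigenvalues. Substitute $\Pi(s,\psi(x))$ into the Taylor series of $F\circ\psi^{-1}$ at $0$, and collect equal scales.

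Each $\mu$ arises from finitely many Taylor monomials, which gives (1) and the analyticity of $c_i^F$. For large real $s$ the series converges absolutely, and its part of degree above $r$ is $O(\theta^{rs})$ for a fixed $\theta<1$. This gives (2). If all coefficients vanish, the analytic function $s\mapsto F(\psi^{-1}\Pi(s,\psi(x)))$ vanishes for large $s$, and hence on all of $\mathbb R$. ∎

In particular, the sequence $F(x\cdot u^n)$ is either non-zero for all large $n$, or zero for all $n\in\mathbb Z$.

**Lemma 9** (Continuation). *Let $T$ be the free monoid and $G$ the free group over the alphabet, and let $x\in\mathbb R^d$.*

1. *An analytic function that vanishes on $x\cdot T$ vanishes on $x\cdot G$.*
2. *If each of finitely many analytic functions is non-zero somewhere on $x\cdot T$, then all are non-zero at a common point of $x\cdot T$.*

*Proof.* (1) Let $Z$ be the common zero set of all analytic functions vanishing on $x\cdot T$. This family is closed under precomposition with letters, so $Z\cdot\sigma\subseteq Z$. For $z\in Z$ and $F$ in the family, $F(z\cdot\sigma^n)$ vanishes for all $n\ge0$, and hence for $n=-1$. Thus $Z$ is invariant under $G$.

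(2) By taking products, it suffices to treat two functions. Suppose $F(x\cdot t)\ne0$ and $F'(x\cdot t')\neq0$. The sequences $F(x\cdot t'^mt)$ and $F'(x\cdot t'^m)$ are not identically zero, so both are non-zero for some large $m$. For this $m$, the same argument shows that $F$ and $F'$ are both non-zero at $x\cdot t'^mt^n$ for large $n$. ∎

## B Subgroup Pumping and Proof of Theorem 2

We regard $t_1,\dots,t_r$ as the letters of a new smooth cascade, and let $T$ and $G$ be the free monoid and free group over them. The word $w$ acts as some $g\in G$. We absorb $\alpha$ into the initial state $x_0$, and $\beta$ into the tests. It suffices to find non-empty $P,J\in T$ such that every test has the same sign at $x_0\cdot PgJ$ and at $x_0\cdot PJ$.

### B.1 Making the Tests Linear

Let $p=p_{t_1}$. For a test $\ell$ and $h\in G$, write $\ell_h(x)=\ell(x\cdot h)$, and expand $\ell_h(x_0\cdot t_1^n)$ by Lemma 8. If all coefficients vanish for all $h$, then $\ell$ vanishes on $x_0\cdot G$ and can be discarded.

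Otherwise, take the first scale whose coefficient is non-zero for some $h$. This coefficient equals $(v_0\ell_h)(p)$, for a constant-coefficient differential operator $v_0$ independent of $h$. Therefore
$$(v_0\ell_h)(p)\ne0\ \Longrightarrow\ \ell(x_0\cdot t_1^nh)\text{ has the sign of }(v_0\ell_h)(p)\text{ for all large }n. \tag{1}$$

Let $E$ be the space of constant-coefficient operators of order at most that of $v_0$. By the chain rule, a letter $t$ transports an operator at $y$ to an operator at $y\cdot t$, through a matrix that is analytic in $y$.

This matrix is triangular. Indeed, $t$ sends a displacement $\delta$ to a displacement with $j$-th coordinate $a_{t,j}(y)\delta_j$, plus terms linear in $\delta_1,\dots,\delta_{j-1}$, plus terms of higher degree. The action on monomials is therefore triangular when they are ordered by degree and then lexicographically. Its diagonal entries are products of the $a_{t,j}(y)$, and operators transform by the transpose.

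Let $M_t(y)$ be half of this matrix, so that its diagonal lies in $(0,1)$. Index the basis of $E$ so that the subspaces $E_j=\operatorname{span}(e_1,\dots,e_j)$ are invariant. Define
$$(y,v)\cdot t=(y\cdot t,\ M_t(y)v),\qquad \varphi(y,v)=(v\ell)(y),\qquad \xi_0=(p,v_0).$$
This is again a smooth Mamba cascade, so Lemmas 8 and 9 apply to it. The function $\varphi$ is linear in $v$, and $\varphi(\xi_0\cdot h)$ is a positive multiple of $(v_0\ell_h)(p)$.

We make this construction for all tests at once, with a common $y$ and a separate copy of $E$ for each test. We omit the index of the test.

### B.2 Removing Invisible Directions

Let $K$ be the closure of $p\cdot T$. It is compact, and it contains every $p_u$. Every $T$-orbit in $K$ is dense, since $y\cdot t_1^nt\to p\cdot t$. For $y\in K$, define
$$U(y)=\{v\in E:\ \varphi((y,v)\cdot h)=0\text{ for all }h\in G\}.$$
By Lemma 9, it is equivalent to quantify over $h\in T$. We have $M_t(y)U(y)=U(y\cdot t)$ and $v_0\notin U(p)$.

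The dimension of $U(y)\cap E_j$ is upper semicontinuous in $y$ and constant along orbits. As all orbits are dense, it is constant on $K$. Let $W$ be spanned by those $e_j$ for which $U(y)\cap E_j=U(y)\cap E_{j-1}$. Then
$$E_j=(W\cap E_j)\oplus(U(y)\cap E_j)\qquad\text{for all }j\text{ and all }y\in K .$$

Let $\pi_y$ be the projection onto $W$ along $U(y)$. It preserves each $E_j$. It is also Lipschitz in $y$. To see this, choose $\dim W$ of the functionals $v\mapsto\varphi((y,v)\cdot h)$ that are independent on $W$. They remain independent for nearby $y$, and they determine $\pi_y$ by Cramer's rule.

Thus $T$ acts on $K\times W$ through the matrices $\pi_{y\cdot t}M_t(y)$. These are triangular and Lipschitz, and their diagonal entries are among those of $M_t(y)$. Replacing $v$ by $\pi_yv$ changes no value $\varphi((y,v)\cdot h)$.

### B.3 Magnifying the State

Pass from the non-zero vectors of each $W$ to their rays. This gives a continuous action of $T$ on a compact space. Inside the closure of the orbit of $(p,\pi_pv_0)$, choose a minimal non-empty closed invariant set $Y$. Every orbit in $Y$ is dense in $Y$.

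For each test, let $j$ be least such that some point of $Y$ has its ray in $E_j$. By minimality, all points of $Y$ have their ray in $E_j\setminus E_{j-1}$. The sign of the $j$-th coordinate is invariant and locally constant, so it is constant on $Y$. Let $\chi(v)$ be the $j$-th coordinate multiplied by this sign, and represent each ray by its vector with $\chi(v)=1$.

Now $Y$ is a compact subset of a Euclidean space. Its coordinates are the $d$ coordinates of $y$, followed, for each test, by the coordinates of $W$ below $j$ in decreasing order. A word $t$ acts on each coordinate $k>d$ by
$$z_k\mapsto A_k(y,t)\,z_k+B_k(z_1,\dots,z_{k-1},t),$$
where $A_k>0$, and $A_k,B_k$ are Lipschitz. The multipliers $A_k$ are ratios of diagonal entries, so they need not be smaller than $1$.

**Lemma 10** (Collapse). *There are a non-empty $u\in T$ and a point $\xi_*\in Y$ such that $z\cdot u^n\to\xi_*$ for every $z\in Y$.*

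*Proof.* Let $Y_k$ be the projection of $Y$ to the first $k$ coordinates, and let $\lambda_k(u)=A_k(p_u,u)$. By exponential convergence in $K$, the ratio $A_k(y,u^n)/\lambda_k(u)^n$ converges uniformly to a positive continuous function of $y$. Since $p_{tu^n}\to p_u$, for each $t\in T$ we get
$$\lim_n\frac{\lambda_k(tu^n)}{\lambda_k(u)^n}=\lim_n\frac{A_k(p_u,tu^n)}{\lambda_k(u)^n}\in(0,\infty). \tag{2}$$

Call coordinate $k$ *determined* if the projection $Y_k\to Y_{k-1}$ is injective. Call a non-empty $u$ *good up to $k$* if each coordinate $l$ with $d<l\le k$ is determined or has $\lambda_l(u)\ne1$.

*Good words collapse $Y_k$.* We show that if $u$ is good up to $k$, then its powers send $Y_k$ towards a single point, uniformly and exponentially. For $k=d$ this is Lemma 7. Suppose it holds for $k-1$, with limit $z'$. The $k$-th coordinates $\zeta_n$ of $z\cdot u^n$ are bounded, and uniformly in $z$ they satisfy
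$$\zeta_{n+1}=\lambda\zeta_n+B+O(\theta^n),\qquad \lambda=\lambda_k(u),\quad B=B_k(z',u),\quad\theta<1 .$$

If $\lambda\ne1$, they converge exponentially to $B/(1-\lambda)$. For $\lambda>1$, this follows by solving the recurrence backwards and using boundedness.

If $\lambda=1$, boundedness forces $B=0$. Then $\zeta_n$ converges exponentially to a continuous function $\Lambda(z)$, with $(z',\Lambda(z))\in Y_k$. If coordinate $k$ is determined, $\Lambda$ is constant, as required.

*Good words exist.* Let $u$ be good up to $k-1$, with limit $z'$. If $\lambda_k(u)\ne1$, it is good up to $k$. So assume $\lambda_k(u)=1$.

Suppose that some $t$ has $\lambda_k(tu^n)\ne1$ for infinitely many $n$. For a large such $n$, the word $tu^n$ is good up to $k$. Indeed, by (2), every earlier multiplier different from $1$ remains different from $1$.

Otherwise, (2) gives $A_k(p_u,tu^n)\to1$ for every $t$. Let $\Phi\subseteq\mathbb R$ be the fibre of $Y_k$ over $z'$. The map $\zeta\mapsto\Lambda((z',\zeta)\cdot t)$ sends $\Phi$ into itself and preserves differences. As $\Phi$ is compact, this map is the identity. Hence $\Lambda$ is constant on the orbit of a point $(z',\zeta)$, and by density it is constant on $Y_k$.

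On each fibre of $Y_k\to Y_{k-1}$, however, $\Lambda$ is affine with slope $\lim_nA_k(y,u^n)>0$. So the fibres are singletons, coordinate $k$ is determined, and $u$ is good up to $k$. ∎

### B.4 Passing to the Group

Write $\xi_*=(p_u,v_*)$, and return to the unnormalised cascade of Section B.1. For each test, $v_*$ is a non-zero vector of $W$, so it is not in $U(p_u)$. By Lemma 9, there is one $s\in T$ such that $\kappa=\varphi(\xi_*\cdot s)$ is non-zero for every test.

Let $\mu$ be the $j$-th diagonal entry of the matrix of $u$ at $p_u$. Since $v_*\in E_j$, for every $h\in G$ the value $\chi(\xi_*\cdot hu^n)$ is a product of diagonal entries and their inverses. It is therefore positive, and asymptotic to a positive constant times $\mu^n$.

Consider the analytic function
$$F(\xi)=\varphi(\xi\cdot s)-\kappa\,\chi(\xi).$$
The projections $\pi_y$ preserve $\chi$ on $E_j$. Hence Lemma 10 gives
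$$F(\xi\cdot u^n)=o(\mu^n)\qquad\text{for all }\xi\in\xi_*\cdot T .$$
By Lemma 8, this estimate is equivalent to the vanishing of finitely many analytic functions of $\xi$. By Lemma 9, it holds for all $\xi\in\xi_*\cdot G$.

Consequently, for large $n$ and $J=u^ns$, both $\varphi(\xi_*\cdot gJ)$ and $\varphi(\xi_*\cdot J)$ have the sign of $\kappa$, for every test. These strict inequalities are open conditions on $y$ and the ray of $\pi_yv$. Since $Y$ lies in the closure of the orbit of $\xi_0$, they remain true with $\xi_0\cdot P'$ in place of $\xi_*$, for some $P'\in T$. By (1), we may take $P=t_1^mP'$ for large $m$. ∎

## C Two-Variable Languages and Proof of Theorem 3

### C.1 Necessity

Let $t=\sigma_1\cdots\sigma_n$ be a non-empty word with $e=[t]$ idempotent. Let $t_k$ be $t$ with its $k$-th letter doubled. By stutter-invariance, $[t_k]=e$. In the free group,
$$t_kt^{-1}=(\sigma_1\cdots\sigma_{k-1})\,\sigma_k\,(\sigma_1\cdots\sigma_{k-1})^{-1}.$$
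By induction on $k$, the subgroup generated by $t,t_1,\dots,t_n$ contains every $\sigma_k$.

Thus Theorem 2 applies to every word $w$ over the letters of $t$, with $[P]=[J]=e$. As $\alpha$ and $\beta$ are arbitrary, $e[w]e=e$. Taking $t$ to be a suitable power of a word $xyz$, and $w=y$, gives the identity of Section 2. ∎

### C.2 Sufficiency

Fix an unambiguous monomial $A_0^*c_1A_1^*\cdots c_rA_r^*$. A *marking* of a word is a choice of increasing positions carrying $c_1,\dots,c_r$. A *violation* is an unmarked position that is preceded by exactly $j$ marks and whose letter is outside $A_j$.

**Lemma 11.** *Every word has at most $(2k+1)^r$ markings with exactly $k$ violations.*

*Proof.* Of any two distinct markings, one has a violation at a position marked by the other. Otherwise, deleting the violations of both would leave a word with two factorisations. This settles $k=0$.

For $k\ge1$, let $N_j$ be the largest size of a family of markings with $k$ violations that share $j$ marked positions. In such a family, some marking has a violation marked by each of at least $(N_j-1)/2$ others. So one of its violations is marked by at least $(N_j-1)/(2k)$ members. That position is not among the $j$ shared ones. Hence $N_j\le2kN_{j+1}+1$, and $N_r\le1$. ∎

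**Construction 1.** Choose $\epsilon>0$ with $\sum_{k\ge1}(2k+1)^r\epsilon^k<1/2$. Let $\epsilon_j(\sigma)$ be $1$ for $\sigma\in A_j$, and $\epsilon$ otherwise. Use coordinates $\rho,z_0,\dots,z_r$, initially $1,1,0,\dots,0$, with updates
$$\rho\mapsto\tfrac12\rho,\qquad z_j\mapsto\tfrac12\epsilon_j(\sigma)\,z_j+\tfrac12\mathbf 1[\sigma=c_j]\,z_{j-1},$$
where the last term is absent for $j=0$. This is a smooth Mamba cascade.

After reading $w$, the ratio $z_r/\rho$ is the sum of $\epsilon^{\#\text{violations}}$ over all markings of $w$. It is at least $1$ if $w$ is in the monomial, and by Lemma 11 it is below $1/2$ otherwise. So the linear form $z_r-\rho/2$ is never zero, and its sign decides membership.

For a union of monomials, run the cascades in parallel. The regions given by the strict signs of these forms are a convex-covering. ∎

## D ReLU Connections and Proof of Theorem 5

Every star-free language is recognised by a serial cascade of flip-flops [Krohn and Rhodes, 1965, Schützenberger, 1965]. Write its bits as $q_j\in\{\pm1\}$. Let $\iota_j(\sigma,q_1,\dots,q_{j-1})\in\{1,-1,0\}$ say whether bit $j$ is set, reset or kept.

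**Construction 2.** Put $a_j=4^{-j}$ and $m_j(x)=\min(1,|x_1|,\dots,|x_{j-1}|)$. Update by
$$x_j'=a_jx_j+\sum_{q\in\{\pm1\}^{j-1}}\iota_j(\sigma,q)\,\mathrm{ReLU}\big(\min(1,q_1x_1,\dots,q_{j-1}x_{j-1})\big).$$
The sum is computed by a ReLU network. When the lower coordinates are non-zero, it equals $\iota_j(\sigma,\operatorname{sign}x)\,m_j(x)$. Initialise each $x_j$ to the initial bit $q_j$.

We show, by induction on time and on $j$, that
$$0<a_j|x_j|\le\tfrac12m_j(x)\qquad\text{and}\qquad|x_j'|\ge a_j|x_j| .$$
The first property holds initially. Given the first, a write determines the sign of $x'_j$ and gives $|x_j'|\ge m_j(x)/2$, while otherwise $x_j'=a_jx_j$. The second property follows in both cases.

The second property for the lower coordinates gives $m_j(x')\ge a_{j-1}m_j(x)$, where $a_0=1$. Hence
$$a_j|x_j'|\le\tfrac32a_jm_j(x)\le\tfrac38m_j(x'),$$
which restores the first property.

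Thus $\operatorname{sign}x_j=q_j$ at all times, and the open orthants are the required convex-covering. ∎

## E Restrictions and Proof of Theorem 6

For the upper bound, each layer is the flip-flop of Dankowiakowski and Ronca [2025, Construction 2]. It has states $(-1,0)\cup(0,1)$, keeps its bit by $x\mapsto3x/4$, and writes by $x\mapsto x/4\pm1/2$. Layer $j$ selects its update from the letter and the signs of the lower layers.

### E.1 Reduction to Thresholds

By continuity, moving the inputs of a layer within their path-components does not change the component of its state. So we may replace each input by a fixed representative of its component. As in Appendix A.1, components are determined by signs of affine functions.

The updated state of a layer is then one of finitely many affine images of its previous state. We may therefore work with *threshold cascades*. In these, the gates of each layer and the output are functions of the letter and of the signs of finitely many affine tests, each applied to the previous state of a single lower layer.

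With no layers, the output depends only on the last letter, so no $\mathrm{LOCK}_k$ with $k\ge1$ is recognised. The lower bound then follows by iterating the next lemma.

### E.2 Removing a Layer

**Lemma 12.** *Let $h\ge1$ and $k\ge2$. If a threshold cascade with $h$ layers recognises $\mathrm{LOCK}_k$, then one with $h-1$ layers recognises $\mathrm{LOCK}_{k-1}$.*

*Proof.* Let $\Sigma'$ consist of $\mathtt{id}$ and the instructions for $q_2,\dots,q_k$. Call the following words *fillers*:
$$\mathtt{reset}_1,\qquad\mathtt{set}_1\mathtt{reset}_1,\qquad\mathtt{set}_1\tau\,\mathtt{reset}_1\quad(\tau\in\Sigma').$$
They leave $q_1$ low and the other bits unchanged, and they generate the free group over $\Sigma$. Let $r$ be their number.

For $\sigma\in\Sigma'$, let $w_\sigma$ be $\sigma$ followed by the fillers $\mathtt{set}_1\tau\,\mathtt{reset}_1$ for all $\tau\ne\sigma$. The words $w_\sigma$ all have the same letter counts.

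*Deciding a test.* Consider the first layer, and let $p$ be its fixed point under $\mathtt{reset}_1$. Let $V$ be the affine hull of the orbit of $p$ under products of fillers. Each filler maps $V$ injectively into itself, and hence onto itself. So every letter maps $V$ onto itself. The closure $K$ of $p\cdot\Sigma^*$ is a compact invariant subset of $V$.

Say that a word $t$ *decides* an affine function $\ell$ if $\ell$ has a constant non-zero sign on $K\cdot t$. Every word ending in $t$ then decides $\ell$ as well.

If $\ell$ is not identically zero on $V$, then $\ell(p\cdot t)\ne0$ for some product $t$ of fillers. For large $n$, the word $\mathtt{reset}_1^nt$ decides $\ell$ and all nearby functions. The unit sphere of affine functions on $V$ is compact. Hence there is an $R$ such that every $\ell$ not identically zero on $V$ is decided by some product of $R$ fillers.

*Choosing the padding.* Let $J$ be a product of $2nR$ independent uniform fillers. Fix a test that is not identically zero on $V$, a letter $\sigma\in\Sigma'$, and a position in the part $w_\sigma J$ of the word $Jw_\sigma J$.

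If the position lies in the second half of the last $J$, consider the first half of that $J$. Otherwise, consider the second half of the first $J$. In both cases the chosen half is independent of the text between it and the position.

Reveal its $n$ groups of $R$ fillers from right to left. The test, pulled back through the text already revealed, is still not identically zero on $V$. So each group decides it with probability at least $r^{-R}$, and all groups fail with probability at most $(1-r^{-R})^n$.

There are $O(n)$ choices of test, letter and position. For large $n$ we may therefore fix a $J$ for which none of them fails.

*The restricted cascade.* Feed the cascade $N$ copies of $w_{\mathtt{id}}J$, and then the block $w_\sigma J$ in place of each letter $\sigma\in\Sigma'$. After an input $w$, the first layer is in state
$$p\cdot w+A_w(x_0-p),$$
where $x_0$ is its initial state and $A_w$ is the product of its diagonal gates. We claim that, for large $N$, the signs of its tests throughout a block depend only on $\sigma$.

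For a test that is not identically zero on $V$, this follows from the choice of $J$. The second summand tends to zero, and the strict signs persist on a neighbourhood of $K$.

A test that vanishes on $V$ sees only the second summand. All blocks have the same letter counts, and hence the same diagonal product. So the value of the test at a given position of $w_\sigma J$, occurring as block number $m$, has the form $\sum_ic_i\lambda_i^m$ with $\lambda_i>0$, independently of the earlier blocks. Its sign is eventually constant in $m$. This proves the claim.

The first layer can now be deleted. Over one block, each remaining layer performs a diagonal update with gates in $(0,1)$. By induction over the layers, this update is selected by $\sigma$ and by the signs of finitely many affine functions of the lower states at the start of the block. The same holds for the output. We obtain a threshold cascade with $h-1$ layers that recognises $\mathrm{LOCK}_{k-1}$ on the bits $q_2,\dots,q_k$. ∎
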